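# The Exact Price of Sampling in Stochastic Regret Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic methods for extensive-form games feed unbiased gradient estimates to a regret minimizer. Against a comparator fixed in advance, this costs only a dimension-free additive term. We ask what it costs against the best comparator in hindsight, on which exploitability depends. The answer is a universal constant. For every compact convex decision set and every finite set of possible estimates, the minimax regret with sampled gradients is *twice* the minimax regret with exact gradients, up to $o(\sqrt T)$. The lower bound uses an opponent that reverses the accumulated sampling noise without changing the distribution of what the learner sees. We also give a sharp guarantee for arbitrary regret minimizers, and show that a dimension-free bound stated for stochastic self-play fails for Monte-Carlo counterfactual regret minimization (MCCFR).

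## 1 Introduction

Large zero-sum extensive-form games (EFGs) are usually solved by letting two regret minimizers play against each other. When the game tree is too large to traverse, their gradients are estimated by sampling, as in MCCFR (Lanctot et al., 2009). Farina, Kroer, and Sandholm (2020), henceforth FKS, analyzed this approach for an arbitrary regret minimizer and an arbitrary unbiased estimator. They proved that, for each fixed comparator, the true regret exceeds the regret on the estimates by $O(\sqrt{T\log(1/p)})$ with probability $1-p$. The constant depends only on the ranges of the losses and their estimates. This suggests that sampling is almost free in a large game.

Exploitability, however, is measured against a best response, which depends on the samples. The standard remedy is the *ghost iterate* of Nemirovski et al. (2009), which runs a second regret minimizer on the noise (see also Rakhlin and Sridharan, 2017). When the set of estimates is symmetric, it shows that sampling multiplies the minimax regret by at most three. In special geometries, such as the Euclidean ball, bounding the noise directly gives two. We know of no earlier result showing that the factor must exceed one.

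In this paper we show that the factor is exactly two, whatever the geometry, and with no symmetry assumption. In particular, in every EFG, regret against an adaptive opponent's mixed strategies doubles when only its sampled pure strategies are observed. For symmetric sets of estimates, we show that *every* regret minimizer can be forced to pay one additional minimax regret, and that none pays more to leading order. The modular approach of FKS is therefore optimal in that case, but their bound on the saddle-point gap (their Proposition 2) needs another term. We supply that term, and give a self-play counterexample to the bound without it.

Our lower bound hides a drift inside the observed sequence. The idea has a long history in probability, including Lévy's (1957) noncanonical representations of Brownian motion, Burke's (1956) theorem, Kyle's (1985) insider, and the work of Rásonyi et al. (2009). We implement it with a Metropolis step. Walks that preserve a Gaussian law are also used in online discrepancy (Liu et al., 2022). Our upper bounds combine minimax duality (Abernethy et al., 2009) with smoothing of a value function (Krylov, 2000). They are close in spirit to Rokhlin's (2017) central limit theorem for sequential Rademacher complexity.

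## 2 Preliminaries

### 2.1 Two-Player Zero-Sum Extensive-Form Games

Let $\mathcal X$ and $\mathcal Y$ be the sequence-form strategy polytopes of a perfect-recall game in which Player 1 pays $x^\top Ay$ to Player 2. The *saddle-point gap* is
$$\xi(x,y)=\max_{y'\in\mathcal Y}x^\top Ay'-\min_{x'\in\mathcal X}x'^\top Ay .$$
In self-play, the gradients at time $t$ are $Ay^t$ and $-A^\top x^t$. The gap of the average strategies $(\bar x,\bar y)$ equals the sum of the two players' regrets divided by $T$.

### 2.2 Regret Minimization

Fix a compact convex set $\mathcal Z\subset\mathbb R^d$ of decisions and a finite set $\mathcal L\subset\mathbb R^d$ of possible estimates. At each time $t\le T$:

1. The regret minimizer chooses $z^t\in\mathcal Z$ as a function of the past estimates.
2. The *environment* chooses a distribution $\mu^t$ on $\mathcal L$ as a function of the past estimates and a private random seed. The mean $\ell^t$ of $\mu^t$ is the true gradient.
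3. An estimate $\tilde\ell^t\sim\mu^t$ is drawn and shown to both.

For each value of the seed, this is the model of FKS. The true and sampled regrets against $u\in\mathcal Z$ are
$$R^T(u)=\sum_{t=1}^T\langle\ell^t,z^t-u\rangle,\qquad \tilde R^T(u)=\sum_{t=1}^T\langle\tilde\ell^t,z^t-u\rangle .$$
We write $R^T$ and $\tilde R^T$ for their maxima over $u$. We compare two minimax values, with both minima taken over regret minimizers:
$$V_T=\min\ \max_{\tilde\ell^1,\dots,\tilde\ell^T\in\mathcal L}\tilde R^T,\qquad W_T=\min\ \sup_{\text{environments}}\mathbb E\,R^T .$$
The first is the usual minimax regret with exact gradients. It does not change if these range over $\operatorname{conv}\mathcal L$ (Appendix A.1). The second is the minimax regret with sampled gradients. It does not change if seeds are forbidden, since one can fix a near-worst seed for each regret minimizer.

Finally, let
$$\tilde M=\max_{g\in\mathcal L,\ z,z'\in\mathcal Z}\langle g,z-z'\rangle,\qquad \kappa_T=\tilde M d^{2/3}T^{1/3}.$$

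## 3 The Price of Sampling

### 3.1 Minimax Regret when Gradient Estimators Are Used

**Theorem 1.** *For every $\mathcal Z$ and $\mathcal L$, both limits below exist, and*
$$\lim_{T\to\infty}\frac{W_T}{\sqrt T}=2\lim_{T\to\infty}\frac{V_T}{\sqrt T}.$$

If $\mathcal Z$ is a polytope, the limits are positive unless one decision is optimal against all of $\mathcal L$. Indeed, otherwise some full-support distribution on $\mathcal L$ has two best responses whose losses differ somewhere on $\mathcal L$. Independent draws from it force regret $\Omega(\sqrt T)$.

The lower bound rests on an unusual way of producing fair signs. Let $\rho$ be the density of $N(0,\delta^2I_d)$. Given a hidden state $\theta\in\mathbb R^d$ and a vector $v$, a *flip step* draws a fresh uniform sign $\eta$ and sets
$$(\theta',\epsilon)=\begin{cases}(\theta+\eta v,\,-\eta)&\text{with probability }\min\{1,\rho(\theta+\eta v)/\rho(\theta)\}\quad\text{(acceptance)},\\(\theta,\,\eta)&\text{otherwise}\quad\text{(rejection)}.\end{cases}$$
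The new state is $\theta'$ and the output is $\epsilon$. Define the *residual* $r=\epsilon v+\theta'-\theta$.

**Lemma 1.** *Every flip step satisfies $\epsilon v=2r-\eta v$. If $\theta\sim\rho$, then $\theta'\sim\rho$, the sign $\epsilon$ is uniform and independent of $\theta'$, and $\mathbb E\|r\|^2\le\|v\|^3/(2\delta)$.*

The lemma explains the factor two. Someone who sees only the outputs sees fair signs. Since the states telescope, the vectors $\epsilon v$ add up to about $\sum r$. Given the hidden state, however, the mean of $\epsilon v$ is twice the mean of $r$. Residuals have small variance, so these conditional means add up to about $2\sum r$. Thus the true gradients can add up to twice the sum of their own unbiased estimates.

**Proposition 1.** *For every $T$ there is a single environment in which every regret minimizer satisfies*
$$\mathbb E\,\tilde R^T\ge V_T,\qquad \mathbb E[R^T-\tilde R^T]\ge V_T-C\kappa_T\log(2d),$$
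*where $C$ is an absolute constant.*

The environment does not depend on the regret minimizer, so randomized decisions do not help either.

### 3.2 Guarantees for a Given Regret Minimizer

Our general upper bound on $W_T$ is nonconstructive. For symmetric $\mathcal L$, a matching guarantee holds for every regret minimizer.

**Proposition 2.** *Let $\mathcal L=-\mathcal L$ and $P_T=V_T+\min\{V_T,\kappa_T\}$. Suppose that, in some filtration, $z^t$ is predictable and $\tilde\ell^t\in\operatorname{conv}\mathcal L$ is adapted with conditional mean $\ell^t$. Then $\mathbb E[R^T-\tilde R^T]\le P_T$. Moreover, with probability at least $1-p$, simultaneously for all $u\in\mathcal Z$,*
$$R^T(u)\le\tilde R^T(u)+P_T+\tilde M\sqrt{2T\log(1/p)} .$$

The alternative $2V_T$ in $P_T$ is the known ghost-iterate bound. The alternative $V_T+\kappa_T$ has the optimal leading term, by Proposition 1. In particular, for symmetric $\mathcal L$, any regret minimizer that is asymptotically optimal with exact gradients remains so with sampled ones.

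### 3.3 Connection to Equilibrium Finding

Suppose that Player $i$'s estimates lie in the convex hull of a finite symmetric set, with associated constants $P_{i,T}$ and $\tilde M_i$. Proposition 2 and a union bound give, with probability at least $1-2p$,
$$\xi(\bar x,\bar y)\le\frac{\tilde R_1^T+\tilde R_2^T}{T}+\frac{P_{1,T}+P_{2,T}}{T}+(\tilde M_1+\tilde M_2)\sqrt{\frac2T\log\frac1p}.\tag{1}$$
Proposition 2 of FKS has no counterpart of the middle term. Its derivation applies an inequality that holds with high probability for each comparator to all comparators at once. Section 4.3 shows that the conclusion can fail. By (1), the rates in $T$ and $p$ claimed by FKS do survive.

## 4 Game-Theoretic Gradient Estimators

### 4.1 Opponent Sampling

In any EFG, let Player 2 choose a distribution over pure strategies with mean $y^t$, and let Player 1 observe $A\tilde y^t$ for one draw $\tilde y^t$. This is exactly our model, with $\mathcal Z=\mathcal X$ and $\mathcal L=\{Ay:y\text{ pure}\}$. Since $\operatorname{conv}\mathcal L=A\mathcal Y$, the value $V_T$ is the minimax regret when $Ay^t$ itself is observed. So Theorem 1 applies to every game, with its payoffs fixed and known.

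For example, matching pennies with payoffs $\pm1$ has $V_T\sim\sqrt{2T/\pi}$ (Cover, 1965). A player who sees only the opponent's moves therefore has minimax regret asymptotic to $\sqrt{8T/\pi}$ against the mixed strategies that generated them.

### 4.2 External and Outcome Sampling

When chance is also sampled, the opponent no longer controls the whole distribution of the estimate. Flip steps can still be used. In the game $G_n$, chance publicly draws a uniform $i\in\{1,\dots,n\}$. The players then simultaneously choose signs $a$ and $b$, and Player 1 pays $ab$. We describe strategies by their mean signs $x,y\in[-1,1]^n$.

External sampling draws $i$ and $b$ and returns the loss $x\mapsto b\,x[i]$. The balanced outcome sampling of FKS also draws a uniform $a$ and returns $x\mapsto ab+b\,x[i]$. In both cases $\tilde M=2$, and online gradient descent guarantees $\tilde R^T\le\sqrt{nT}$.

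**Proposition 3.** *Let $T\ge n$. For either estimator there is an opponent in $G_n$, observing the past samples, against which every regret minimizer has*
$$\mathbb E\,R^T\ge\sqrt{8nT/\pi}-8n^{2/3}T^{1/3}.$$

Since $\sqrt{8/\pi}>1.59$, no regret minimizer achieves the bound $\sqrt{nT}+O(\sqrt T)$ that a dimension-free penalty would give.

### 4.3 Chance Sampling

The opponents above are built for the purpose. The middle term of (1) cannot be dropped in ordinary self-play either. Let $G_n'$ be $G_n$ with the payment replaced by $(a-\frac12)(b-\frac12)$. Run chance-sampling MCCFR with regret matching, uniform initial strategies, simultaneous updates, and one chance sample per iteration shared by both players.

**Proposition 4.** *After $T=n$ iterations on $G'_n$, with probability $1-e^{-\Omega(n)}$,*
$$\xi(\bar x,\bar y)\ge\frac{\tilde R^T_1+\tilde R^T_2}{T}+\frac1{12}.$$

For fixed $p$, Proposition 2 of FKS would bound this excess by $O(1/\sqrt n)$.

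## 5 Conclusion

Replacing gradients by unbiased estimates doubles the leading term of the minimax regret. In a nontrivial game, a given small average regret therefore takes four times as many iterations. The lower bound concerns an opponent that observes past samples. We do not claim that two cooperating algorithms must lose the same factor in self-play, and the best constant for that problem remains open. It would also be useful to have an efficient algorithm attaining Theorem 1 when $\mathcal L$ is not symmetric.

## A Proofs

### A.1 Value Functions

Regrets do not change if we project $\mathcal Z$ onto the span of $\mathcal L$, translate $\mathcal Z$, or apply dual changes of coordinates to the two sets. By John's theorem, we may therefore assume that $0\in\mathcal Z$ and
$$d^{-1/2}B\subseteq\operatorname{conv}(\mathcal L\cup-\mathcal L)\subseteq B,$$
where $B$ is the Euclidean unit ball. Then $\mathcal Z$ has diameter at most $\tilde M\sqrt d$. Define
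$$h(s)=\max_{u\in\mathcal Z}\langle -s,u\rangle,\qquad |s|_{\mathcal Z}=h(s)+h(-s).$$
The function $h$ is positively homogeneous, subadditive and $\tilde M\sqrt d$-Lipschitz.

Let $F_0=h$ and
$$F_{k+1}(s)=\min_{z\in\mathcal Z}\max_{g\in\mathcal L}\big[\langle g,z\rangle+F_k(s+g)\big]=\max_{\nu}\big[\mathbb E_{g\sim\nu}F_k(s+g)-h(\mathbb E_{g\sim\nu}g)\big].\tag{2}$$
Here $\nu$ ranges over distributions on $\mathcal L$, and the second equality is the minimax theorem. Backward induction gives $V_T=F_T(0)$. By the second expression and induction, $F_k$ is convex and $F_k(s+x)\le F_k(s)+h(x)$. Convexity shows that allowing $g\in\operatorname{conv}\mathcal L$ changes nothing.

For a standard Gaussian vector $\gamma$ and $\delta>0$, let $f_k(s)=\mathbb E F_k(s+\delta\gamma)$. This function is smooth and convex, and $f_k(s+x)\le f_k(s)+h(x)$. Since $\mathbb Eh(\gamma)=\frac12\mathbb E|\gamma|_{\mathcal Z}\le\tilde Md/2$,
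$$F_k\le f_k\le F_k+\delta\tilde Md/2.\tag{3}$$
Averaging (2) shows that, for every $\nu$ with mean $m$,
$$f_{k+1}(s)\ge\mathbb E_{g\sim\nu}f_k(s+g)-h(m).\tag{4}$$
Gaussian integration by parts gives
$$\partial_x^3f_k(s)=\delta^{-2}\,\mathbb E\big[\partial_xF_k(s+\delta\gamma)\,(\langle x,\gamma\rangle^2-\|x\|^2)\big].$$
As $|\partial_xF_k|\le|x|_{\mathcal Z}$ and $\mathbb E|\gamma_1^2-1|<1$,
$$|\partial_x^3f_k|\le|x|_{\mathcal Z}\|x\|^2/\delta^2.\tag{5}$$
Similarly, $\|\nabla^2f_k\|\le\tilde M\sqrt d/\delta$.

For any environment, write $L=\sum_{t\le T}\ell^t$ and $Y^t=\sum_{\tau\le t}\tilde\ell^\tau$. Let $\mathcal F_t$ be generated by the first $t$ estimates, without the seed, and let $m^t=\mathbb E[\tilde\ell^t\mid\mathcal F_{t-1}]$. Every regret minimizer satisfies
$$\mathbb E\langle\ell^t,z^t\rangle=\mathbb E\langle\tilde\ell^t,z^t\rangle=\mathbb E\langle m^t,z^t\rangle\ge-\mathbb Eh(m^t),\tag{6}$$
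with equality if $z^t$ is a best response to $m^t$.

### A.2 The Lower Bound

**Proof of Lemma 1.** On acceptance $r=0$, and on rejection $r=\eta v$. In both cases $\epsilon v=2r-\eta v$.

Suppose $\theta\sim\rho$. The outcome $(\theta',\epsilon)=(x,\sigma)$ arises either by acceptance from $(\theta,\eta)=(x+\sigma v,-\sigma)$ or by rejection from $(x,\sigma)$. Its density is
$$\tfrac12\min\{\rho(x+\sigma v),\rho(x)\}+\tfrac12\big(\rho(x)-\min\{\rho(x),\rho(x+\sigma v)\}\big)=\tfrac12\rho(x).$$
The rejection probability is the total variation distance between $\rho$ and its translate by $v$. This is at most $\|v\|/(2\delta)$, which bounds $\mathbb E\|r\|^2$. ∎

**Proof of Proposition 1.**

*The law of the estimates.* Let $\nu^t$ attain the maximum in (2) for $F_{T-t+1}(Y^{t-1})$. Once its mean is fixed, it solves a linear program with $d+1$ equality constraints, so we may take it to have at most $d+1$ atoms. We will arrange that $\tilde\ell^t\sim\nu^t$ given $\mathcal F_{t-1}$. Telescoping (2) then gives
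$$\mathbb E\Big[h(Y^T)-\sum_th(m^t)\Big]=V_T.\tag{7}$$
By (6), this implies $\mathbb E\tilde R^T\ge V_T$.

*Reduction to signs.* Cut $[0,1]$ into intervals whose lengths are the atom probabilities of $\nu^t$. Read fair signs $\epsilon_1,\epsilon_2,\dots$ as binary digits, and stop when the dyadic interval they specify has no cut point in its interior. This selects an atom with law $\nu^t$. The $j$-th sign is read with probability at most $\min\{1,d2^{1-j}\}$. Reading it changes the conditional mean of the selected atom by $\epsilon_jv_j$, where $v_j$ depends only on earlier signs and $\|v_j\|\le1$. Setting $v_j=0$ after stopping, we have
$$\tilde\ell^t-m^t=\sum_j\epsilon_jv_j .$$

*The environment.* Draw $\theta^0\sim\rho$. Produce all the signs, in all rounds, by successive flip steps with the vectors $v_j$. By Lemma 1 and induction, conditionally on all earlier outputs, the state has law $\rho$ and the next output is fair. So the estimates have the required law.

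Let $\theta^t$ be the state after round $t$, and let $\mathcal H_t$ be the full history of the construction up to then. Let $\mu^t$ be the law of $\tilde\ell^t$ given $\mathcal H_{t-1}$. It depends only on $(\theta^{t-1},Y^{t-1})$. This defines a valid environment: it plays $\mu^t$, observes $\tilde\ell^t$, and uses fresh randomness from its seed to draw $\theta^t$ from its conditional law given $(\theta^{t-1},Y^{t-1},\tilde\ell^t)$. The Markov chain $(\theta^t,Y^t)$ has the same law in both descriptions, and it determines both regrets.

*The true gradients.* Let $r^t$ be the sum of the residuals in round $t$. By their definition and by Lemma 1,
$$r^t=\tilde\ell^t-m^t+\theta^t-\theta^{t-1},\qquad \tilde\ell^t-m^t=2r^t-\sum_j\eta_jv_j .$$
The last sum has mean zero given $\mathcal H_{t-1}$, because each $\eta_j$ is fresh and $\mathbb E\sum_j\|v_j\|<\infty$. Hence $\ell^t-m^t=2\,\mathbb E[r^t\mid\mathcal H_{t-1}]$. Summing over $t$,
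$$L=2Y^T-\sum_tm^t+\mathcal E,\qquad \mathcal E=2(\theta^T-\theta^0)-2\sum_t\big(r^t-\mathbb E[r^t\mid\mathcal H_{t-1}]\big).\tag{8}$$
Lemma 1 and Minkowski's inequality give
$$\big(\mathbb E\|r^t\|^2\big)^{1/2}\le\sum_{j\ge1}\sqrt{\frac{\min\{1,d2^{1-j}\}}{2\delta}}=O\Big(\frac{\log(2d)}{\sqrt\delta}\Big).$$
Martingale differences are orthogonal, so
$$\mathbb E\|\mathcal E\|\le4\delta\sqrt d+O\big(\log(2d)\sqrt{T/\delta}\big).$$
Take $\delta=(T/d)^{1/3}$. The Lipschitz bound on $h$ gives $\mathbb Eh(-\mathcal E)\le C\kappa_T\log(2d)$.

Subadditivity applied to (8) yields $2h(Y^T)\le h(L)+\sum_th(m^t)+h(-\mathcal E)$. With (6) and (7),
$$\mathbb E[R^T-\tilde R^T]=\mathbb E[h(L)-h(Y^T)]\ge V_T-C\kappa_T\log(2d).\qquad∎$$

### A.3 The Upper Bound

**Proof of Theorem 1.** In this proof, constants in $O(\cdot)$ depend only on $\mathcal Z$ and $\mathcal L$.

*Step 1: duality.* A regret minimizer assigns a point of $\mathcal Z$ to each of finitely many histories, so regret minimizers form a compact convex set. For each environment, $\mathbb ER^T$ is affine on this set. Mixtures of environments are environments. The minimax theorem and (6) give
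$$W_T=\sup_{\text{environments}}\mathbb E\Big[h(L)-\sum_th(m^t)\Big].\tag{9}$$

*Step 2: regularity of $V_k$.* Suppose $s$ is a sum of $k\ge1$ elements of $\mathcal L$. Using their empirical distribution in (2) gives
$$F_1(s)\ge h(s+s/k)-h(s/k)=F_0(s).$$
Applying (2) $k$ more times shows $V_{k+1}\ge V_k$. Also $V_1\ge0=V_0$. Restarting shows that $V_k$ is subadditive, and online gradient descent shows $V_k=O(\sqrt k)$. So, for all $k$ and $K$,
$$V_k\le V_K+O\big(\sqrt{|k-K|}\big).\tag{10}$$

*Step 3: spreading $K$ rounds over $T$.* Fix $K\ge1$ and let $T\ge4K$. Set
$$\delta=K^{1/3},\qquad q=K/T,\qquad \alpha=\sqrt q\le\tfrac12 .$$
Define $\phi_j=\mathbb Ef_{B_j}$, where $B_j\sim\operatorname{Binomial}(j,q)$. These functions are convex, their Hessians are $O(1)$, and their third derivatives are $O(\delta^{-2})$. By (3), (10) and $\operatorname{Var}B_T\le K$,
$$\phi_0\ge h,\qquad\phi_T(0)\le V_K+O(K^{1/3}).\tag{11}$$
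Let $\nu$ have mean $m$ and covariance $\Sigma$. By (4),
$$\phi_{j+1}(s)\ge(1-q)\phi_j(s)+q\big[\mathbb E_{g\sim\nu}\phi_j(s+g)-h(m)\big].$$
Expand to second order and drop the nonnegative term $m^\top\nabla^2\phi_j(s)m$. This gives
$$\phi_{j+1}(s)\ge\phi_j(s)+q\Big[\langle\nabla\phi_j(s),m\rangle+\tfrac12\langle\nabla^2\phi_j(s),\Sigma\rangle-h(m)\Big]-O(q/\delta^2).\tag{12}$$

*Step 4: two processes.* Fix an environment. Let
$$S^t=(\tilde\ell^t-m^t)(\tilde\ell^t-m^t)^\top,\qquad \Sigma^t=\mathbb E[S^t\mid\mathcal F_{t-1}].$$
Consider $s^t=\sum_{\tau\le t}(qm^\tau+\alpha c^\tau)$ for each of two choices of increments:

- $c^t=\tilde\ell^t-m^t$, in the filtration $(\mathcal F_t)$;
- $c^t=\ell^t-\tilde\ell^t$, in that filtration enlarged by the seed.

In both cases $c^t$ is a bounded martingale difference. Its conditional covariance is at most the conditional expectation of $S^t$ in the same filtration, in the semidefinite order.

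Put $H^t=\nabla^2\phi_{T-t}(s^{t-1})\succeq0$. Expand $\phi_{T-t}(s^t)$ around $s^{t-1}$, and apply (12) at $s^{t-1}$ with $\nu$ the law of $\tilde\ell^t$ given $\mathcal F_{t-1}$. We obtain
$$\mathbb E\big[\phi_{T-t}(s^t)-\phi_{T-t+1}(s^{t-1})\big]\le q\,\mathbb Eh(m^t)+\tfrac q2\,\mathbb E\langle H^t,S^t-\Sigma^t\rangle+O(q/\delta^2+\alpha^3).\tag{13}$$

For the second choice, $H^t$ depends on the seed, so the middle term need not vanish. However, $\|H^{t+1}-H^t\|=O(\alpha)$. Indeed, the argument moves by $O(\alpha)$, and $\nabla^2\phi_{j+1}-\nabla^2\phi_j=O(q)$.

Split time into blocks of length $b=\lceil\alpha^{-2/3}\rceil$, the last possibly shorter. Replacing $H^t$ by its value at the start of the block costs $O(b^2\alpha)$ per block. The matrices $S^t-\Sigma^t$ are bounded martingale differences for $(\mathcal F_t)$, so their sum over a block has expected norm $O(\sqrt b)$. The middle terms of (13) therefore total
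$$O\big(q\,(T/b)\,(b^2\alpha+\sqrt b)\big)=O(K\alpha^{1/3}).$$
Summing (13) and using (11), both processes satisfy
$$\mathbb Eh(s^T)\le V_K+q\,\mathbb E\sum_th(m^t)+O(K^{1/3}+K\alpha^{1/3}).\tag{14}$$

*Step 5: combining them.* The two endpoints $s_1^T$ and $s_2^T$ obey
$$\alpha L=s_1^T+s_2^T+(\alpha-2q)\sum_tm^t,\qquad\alpha-2q\ge0.$$
Subadditivity of $h$, (14) and (9) give $\alpha W_T\le2V_K+O(K^{1/3}+K\alpha^{1/3})$. Divide by $\sqrt K$ and let $T\to\infty$ with $K$ fixed:
$$\limsup_{T}\frac{W_T}{\sqrt T}\le\frac{2V_K}{\sqrt K}+O(K^{-1/6}).$$
Hence $\limsup W_T/\sqrt T\le2\liminf V_T/\sqrt T$. Proposition 1 gives $W_T\ge2V_T-o(\sqrt T)$. Together, these show that both limits exist and satisfy the stated identity. ∎

### A.4 Guarantees for a Given Regret Minimizer

**Proof of Proposition 2.** Let $w^t=\tilde\ell^t-\ell^t$ and $N^t=\sum_{\tau\le t}w^\tau$. Write $\mathbb E_t$ for expectation given the past. It suffices to bound
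$$D:=\max_u\big[R^T(u)-\tilde R^T(u)\big]=h(-N^T)-\sum_t\langle w^t,z^t\rangle .$$

Applying (4) to the uniform distribution on $\pm g$ gives
$$\tfrac12f_k(s+g)+\tfrac12f_k(s-g)\le f_{k+1}(s)$$
for $g\in\mathcal L$, and hence, by convexity, for $g\in\operatorname{conv}\mathcal L$. With $H=\nabla^2f_k(s)$, Taylor's theorem and (5) yield
$$f_k(s)+\tfrac12g^\top Hg\le f_{k+1}(s)+\frac{\tilde M}{6\delta^2}.$$
We have $|w^t|_{\mathcal Z}\le2\tilde M$ and $\mathbb E_t\|w^t\|^2\le1$. Since $H\succeq0$, we also have $\mathbb E_t\langle w^t,Hw^t\rangle\le\mathbb E_t\langle\tilde\ell^t,H\tilde\ell^t\rangle$. A second Taylor expansion therefore gives
$$\mathbb E_tf_k(s-w^t)\le f_{k+1}(s)+\frac{\tilde M}{2\delta^2}.$$

Consider the process
$$X^t=f_{T-t}(-N^t)-\sum_{\tau\le t}\langle w^\tau,z^\tau\rangle .$$
It has drift at most $\tilde M/(2\delta^2)$ per step. By (3), $X^T\ge D$ and $X^0\le V_T+\delta\tilde Md/2$. With $\delta=(T/d)^{1/3}$, it follows that $D$ is at most $V_T+\kappa_T$ plus the martingale part of $X$.

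Given the past, $X^t$ depends on $g=\tilde\ell^t$ only through $f_{T-t}(s-g)-f_{T-t}(s)-\langle g,z^t\rangle$, where $s=\ell^t-N^{t-1}$. This lies between the minimum and maximum of $\langle g,u-z^t\rangle$ over $u\in\mathcal Z$, and thus in $[-\tilde M,\tilde M]$. By the Azuma–Hoeffding inequality for conditional ranges of length $2\tilde M$, the martingale part exceeds $\tilde M\sqrt{2T\log(1/p)}$ with probability at most $p$.

For the other alternative, feed the vectors $-w^t/2\in\operatorname{conv}\mathcal L$ to a minimax-optimal regret minimizer, and call its decisions $\hat z^t$. Its guarantee implies
$$D\le2V_T+\sum_t\langle w^t,\hat z^t-z^t\rangle .$$
The sum is again a martingale with conditional ranges of length at most $2\tilde M$. Using whichever alternative has the smaller deterministic term proves both claims. ∎

### A.5 Game-Theoretic Gradient Estimators

**Proof of Proposition 3.** We use the coordinates of Section 4.2, in which $h(s)=\|s\|_1$. The opponent keeps a state $\theta^t\in\mathbb R^n$, with $\theta^0\sim\rho$. It sets $y^t[i]$ to the mean output of a flip step from $\theta^{t-1}$ with $v=e_i$. After observing the sampled pair $(i,b)$, it draws $\theta^t$ from the conditional law of that step given output $b$.

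By Lemma 1, the vectors $\tilde\ell^t=b\,e_i$ are independent and uniform on $\{\pm e_1,\dots,\pm e_n\}$. The extra sign $a$ in outcome sampling is independent of them, and the constant $ab$ cancels from the regret. So $m^t=0$, the expected loss of every regret minimizer is zero, and $\mathbb ER^T=\mathbb E\|L\|_1$.

The derivation of (8) applies with one flip step per round, and gives $L=2Y^T+\mathcal E$. For $\delta=(T/n)^{1/3}$,
$$\mathbb E\|\mathcal E\|_1\le\sqrt n\Big(4\delta\sqrt n+2\sqrt{T/(2\delta)}\Big)=(4+\sqrt2)\,n^{2/3}T^{1/3}.$$

The mean central limit theorem (Goldstein, 2010) says that a sum of $T$ independent copies of a centered variable $U$ is within Wasserstein-1 distance $\mathbb E|U|^3/\mathbb EU^2$ of $N(0,T\,\mathbb EU^2)$. For each coordinate of $Y^T$, both moments equal $1/n$. Thus $\mathbb E\|Y^T\|_1\ge\sqrt{2nT/\pi}-n$. The claim follows from the triangle inequality and $n\le n^{2/3}T^{1/3}$. ∎

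**Proof of Proposition 4.** Each value of $i$ indexes a copy of a $2\times2$ game whose gap is
$$\xi_0(x,y)=|x-\tfrac12|+|y-\tfrac12|+\tfrac12(y-x).$$
The gap in $G_n'$ is the average of the gaps in the copies.

The strategies in a copy change only when it is sampled. They run through the iterates $\zeta_1,\zeta_2,\dots$ of deterministic regret matching in the $2\times2$ game, starting with $\zeta_1=(0,0)$ and $\zeta_2=(1,-1)$. Let
$$\Gamma_k=\xi_0\Big(\frac1k\sum_{j\le k}\zeta_j\Big).$$

*Sampled regret.* A copy sampled $k$ times contributes $k\Gamma_k$ to $\tilde R_1^T+\tilde R_2^T$, and nothing if $k=0$. Let $J\sim\operatorname{Binomial}(T-1,1/n)$. The identity $k\binom Tk=T\binom{T-1}{k-1}$ gives
$$\mathbb E[\tilde R_1^T+\tilde R_2^T]/T=\mathbb E\,\Gamma_{J+1}.$$

*True gap.* Fix a copy, and let $J$ count its samples in the first $T-1$ iterations. Its average profile is $\sum_{j\le J+1}(\tau_j/T)\zeta_j$, where $\tau_j$ is the number of iterations spent at $\zeta_j$. Given $J$, the vector $(\tau_j)$ is uniform over compositions of $T$ into $J+1$ positive parts. Each weight therefore has conditional mean $1/(J+1)$. By Jensen's inequality, the conditional expected gap is at least $\Gamma_{J+1}$.

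When $J=1$ there is a surplus. The average profile is then $(s,-s)$, with $s$ uniform on $\{1/T,\dots,(T-1)/T\}$, and
$$\xi_0(s,-s)=\tfrac12+|s-\tfrac12|=\Gamma_2+|s-\tfrac12|.$$
Here $\mathbb E|s-\frac12|\to\frac14$. For $T=n$ we also have $\mathbb P[J=1]=(1-1/n)^{n-1}\ge1/e$. Consequently,
$$\mathbb E\Big[\xi(\bar x,\bar y)-\frac{\tilde R_1^T+\tilde R_2^T}{T}\Big]\ge\frac1{4e}-o(1).$$

*Concentration.* Changing one chance sample affects at most two copies. Since $\xi_0$ is bounded, this changes the gap by $O(1/n)$. The quantity $k\Gamma_k$ is the sum of two $k$-round regrets, so it changes by $O(1)$ when $k$ changes by one. The expression in brackets is thus a function of $n$ independent samples with bounded differences $O(1/n)$. Since $1/(4e)>1/12$, McDiarmid's inequality completes the proof. ∎
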